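# *Research Note*

Claude

*Autonomous unpublished manuscript*

# On Deducing Conditional Independence from the Signs of Cycles in Causal Graphs with Feedback

## Abstract

Neal (2000) showed that $d$-separation need not imply conditional independence in a discrete network with feedback, even when the equations always have a unique solution. I determine exactly which independences do follow from uniqueness when each influence is known to be increasing, known to be decreasing, or left unrestricted. They are given by a polynomial-time variant of $d$-separation that retains every negative cycle downstream from a retained positive cycle. This criterion is sound even if the influences are monotone only in distribution, and every signed graph has a network with monotone equations that has no other independences. In particular, the claim of Pearl and Dechter (1996) that Neal refuted is true when all feedback is positive, and also when all feedback is negative.

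&nbsp;

A causal network with feedback consists of variables $X_1,\ldots,X_n$, independent random disturbances $U_1,\ldots,U_n$, and equations $X_i=f_i(X_{\mathrm{pa}(i)},U_i)$, with $i\notin\mathrm{pa}(i)$. Its graph has an arrow $j\to i$ for each parent $j\in\mathrm{pa}(i)$, and may have directed cycles. Following Pearl and Dechter (1996), I require of every network that each $X_i$ have finitely many possible values, here taken to be real numbers, and that the equations have exactly one solution for each value of the disturbances. Since $U_i$ matters only through the function $f_i(\cdot,U_i)$, we may suppose that it takes finitely many values, each with positive probability. I write $\mathrm{An}(K)$ for the ancestors of a set of nodes $K$, counting every node as its own ancestor and descendant, and call $K$ *ancestral* if $\mathrm{An}(K)=K$. Cycles are directed and simple, and "component" means strongly connected component.

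Pearl and Dechter claimed that $d$-separation implies conditional independence in all such networks. Neal (2000) gave a counterexample, and reported Pearl's suggestion that one also require a causal dynamics that converges from every initial state. Forré and Mooij (2017) showed that it suffices for the equations of every ancestral set to have a unique solution by themselves (see also Bongers, Forré, Peters, and Mooij, 2021, Theorem 6.3). Their $\sigma$-separation criterion likewise assumes that subsystems are uniquely solvable. Ferradini, Gitton, and Vilasini (2025) instead dropped uniqueness altogether, and found a criterion, $p$-separation, that is sound and complete for the resulting larger class of models.

These results either add a hypothesis about the solutions of subsystems or make no use of uniqueness. None of them uses the direction of an influence, which a modeller may well know without knowing the equations. I will show exactly what this knowledge, together with uniqueness, allows one to deduce.

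A *signed graph* has each arrow labelled $+$, $-$, or $?$. Let

$$p_i(x_i\mid x_{\mathrm{pa}(i)})=P\big(f_i(x_{\mathrm{pa}(i)},U_i)=x_i\big)$$

be the distribution of $X_i$ when its parents are held fixed. A network *agrees* with a signed graph if, for each arrow $j\to i$ labelled $+$ (or $-$), the tail probability $\sum_{x_i>t}p_i(x_i\mid x_{\mathrm{pa}(i)})$ is nondecreasing (or nonincreasing) in $x_j$, for every $t$ and all values of the other parents. This is the notion of influence used by Wellman (1990). The label $?$ imposes no restriction. The equations are *monotone* if they meet the stronger requirement that $f_i$ itself be nondecreasing (or nonincreasing) in $x_j$, for every value of $U_i$.

A cycle is *positive* if its $?$ labels can be replaced by signs so that the product of its signs is $+$, and *negative* if the product can be made $-$. A cycle with a $?$ is therefore both. Call a set of nodes *closed* if it is ancestral and contains every negative cycle that descends from a positive cycle within it. Intersections of closed sets are closed, so each set has a smallest closed superset, its *closure*. Given disjoint sets $A$, $B$, and $C$, with $A$ and $B$ nonempty, proceed as follows:

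1) Keep only the nodes in the closure of $A\cup B\cup C$.

2) Join any two parents of a node that has been kept.

3) Ignore the directions and labels of the arrows.

Steps (2) and (3) produce the *moral graph* of the set kept. I say that $C$ *sign-separates* $A$ from $B$ if every path from $A$ to $B$ in this graph meets $C$. Keeping only $\mathrm{An}(A\cup B\cup C)$ in step (1) would give $d$-separation. The result of this note is that the following hold for every signed graph.

> **(I)** If $C$ sign-separates $A$ from $B$, then $X_A$ and $X_B$ are conditionally independent given $X_C$ in every network that agrees with the graph.
>
> **(II)** There is a single network on the graph, with monotone equations, in which $X_A$ and $X_B$ are conditionally dependent given $X_C$ whenever $C$ does not sign-separate $A$ from $B$.

Figure 1 shows why the closure is needed. It uses the mechanism of Neal's example, but with five variables rather than seven, and with monotone equations in place of arithmetic modulo 2.

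$$
\begin{array}{ccccccc}
&&&&X_1&&\\
&&&&\big\downarrow{\scriptstyle +}&&\\
X_3&\underset{+}{\overset{+}{\rightleftarrows}}&X_2&\overset{+}{\longrightarrow}&X_4&\underset{+}{\overset{-}{\rightleftarrows}}&X_5
\end{array}
\qquad\qquad
\begin{aligned}
X_1&=U_1\\
X_2&=X_3\\
X_3&=X_2\\
X_4&=\mathrm{majority}(X_1,X_2,X_5)\\
X_5&=1-X_4
\end{aligned}
$$

*Figure 1: A negative cycle downstream from a positive one. The variables are binary, and $U_1$ is a fair coin.*

If $X_1\ne X_2$, the last two equations contradict each other. The only solution is therefore $X_1=X_2=X_3=X_4=U_1$ and $X_5=1-U_1$. So $X_1$ and $X_2$ are dependent, although they are $d$-separated by the empty set. The positive cycle offers a choice of solutions, and the negative cycle rejects all but one. By (I), reversing the sign of either cycle would make $X_1$ and $X_2$ independent in every network agreeing with the graph. No sound criterion that ignores the signs can detect this independence.

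The proof of (I) starts from two rules that go back to conjectures of Thomas (1981). Their discrete versions are known (Richard and Comet, 2007; Aracena, 2008; Richard, 2010), but I include the short arguments. Consider monotone equations for a set of nodes $K$, with the disturbances and the variables outside $K$ held fixed.

*If $K$ contains no positive cycle, there is at most one solution.* Suppose $x$ and $y$ are different solutions, and let $s_i$ be the sign of $x_i-y_i$. For a node with $s_i\neq0$, change the arguments of $f_i$ from $y$ to $x$ one at a time. Some change moves $f_i$ in the direction $s_i$, so $i$ has a parent $j\in K$ with $s_j\neq0$ whose arrow is labelled $s_is_j$ or $?$. Following such parents leads to a cycle, around which the signs $s_is_j$ have product $+$.

*If $K$ contains no negative cycle, there is at least one solution.* We can solve the components of $K$ in turn, ancestors first, so suppose that $K$ is strongly connected. Every arrow then lies on a cycle, so none is labelled $?$. Every closed directed walk decomposes into cycles, and so has sign $+$. All walks from a fixed node to $i$ therefore have the same sign, $s_i$, and each arrow $j\to i$ has sign $s_is_j$. Reversing the order of the values of $X_i$ whenever $s_i$ is negative makes all the equations nondecreasing. Iterating them from the least state gives a nondecreasing sequence in a finite set, which reaches a solution.

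For a network that only agrees with the graph, these rules still hold on average. Since the disturbances are independent, the expected number of solutions to the equations for $K$, with the other variables held fixed, is

$$\mu_K=\sum_{x_K}\ \prod_{i\in K}p_i(x_i\mid x_{\mathrm{pa}(i)}),$$

an identity also used by Ferradini et al. (2025). This quantity is unchanged if we replace each $f_i$ by the quantile function of $p_i(\cdot\mid x_{\mathrm{pa}(i)})$, applied to its own uniform disturbance. The new equations are monotone. Hence $\mu_K\le1$ if $K$ contains no positive cycle, and $\mu_K\ge1$ if $K$ contains no negative cycle.

Call an ancestral set $K$ *determinate* if its equations have exactly one solution for every value of the disturbances. They always have at least one, obtained by restricting the solution of the whole network, so $K$ is determinate whenever $\mu_K\le1$. This is the case if $K$ contains no positive cycle. It is also the case if the complement, $L$, of $K$ contains no negative cycle, since uniqueness for the whole network then gives

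$$1=\sum_{x_K}\mu_L(x_K)\prod_{i\in K}p_i(x_i\mid x_{\mathrm{pa}(i)})\ \ge\ \mu_K .$$

Now let $W$ be closed, and let $D$ consist of the ancestors of the negative cycles outside $W$. The ancestral set $W\cap D$ contains no positive cycle, because $W$ is closed. The ancestral set $W\cup D$ contains every negative cycle. Both are therefore determinate. Fix the disturbances, let $x$ solve the whole network, and let $y$ solve the equations for $W$. Then $x$ and $y$ coincide on $W\cap D$. Taking $y$ on $W$ and $x$ on $D$ thus gives a solution for $W\cup D$, which forces $y=x_W$. So $W$ is determinate.

The last step is the same as in the result of Forré and Mooij. Since $X_W=x_W$ exactly when $x_W$ solves the equations for $W$,

$$P(X_W=x_W)=\prod_{i\in W}p_i(x_i\mid x_{\mathrm{pa}(i)}).\tag{1}$$

Let $W$ be the closure of $A\cup B\cup C$. If $C$ sign-separates $A$ from $B$, then $W\setminus C$ divides into two parts, containing $A$ and $B$ respectively, such that no factor in (1) involves both. These parts are conditionally independent given $X_C$, which proves (I).

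To prove (II), I will start with a linear system and then pass each variable through a nondecreasing step function. The step functions will let positive cycles make guesses, which negative cycles will check.

Call a component *guessing* if it contains a positive cycle and does not descend from any positive cycle outside it. Call it *checking* if it contains a negative cycle and does descend from a positive cycle outside it. No component is of both kinds. In each guessing component choose a positive cycle and a node on it, called a *guesser*. In each checking component choose a negative cycle and a node on it, called a *checker*. These nodes are *special*, and the rest are *ordinary*. Note that a guesser has no special ancestor other than itself. The chosen cycles are disjoint, so we can replace every $?$ by a sign in such a way that each has its intended sign. (Closures will still refer to the original labels.)

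Consider matrices $\beta$ in which $\beta_{ij}$ is nonzero and has the sign of $j\to i$ if this arrow exists, is zero otherwise, and satisfies $\sum_j|\beta_{ij}|<1/4$. For a set of nodes $C$, let $\beta^C$ be $\beta$ with the columns in $C$ set to zero. Put $M^C=(I-\beta^C)^{-1}$ and $M=(I-\beta)^{-1}$. Say that $j$ *feeds* $i$, relative to $C$, if there is a directed path from $j$ to $i$, possibly of length zero, none of whose arrows starts in $C$. We can choose $\beta$ to be rational and to have two further properties:

> (a) For every $C$, the entry $M^C_{ij}$ is nonzero exactly when $j$ feeds $i$.
>
> (b) The number $\gamma_s=1-1/M_{ss}$ is positive for each guesser $s$ and negative for each checker $s$.

Indeed, if the coefficients off the chosen cycles were zero, $\gamma_s$ would be the product of the coefficients around the cycle through $s$. By continuity, (b) holds on a nonempty open set of the permitted matrices. The series $M^C=\sum_m(\beta^C)^m$ shows that $M^C_{ij}=0$ unless $j$ feeds $i$. If $j$ does feed $i$, then $M^C_{ij}$ is a rational function of the coefficients that is not identically zero, as one sees by keeping only the coefficients on one path. The open set contains a rational point at which none of these finitely many functions vanishes. Since $\beta_{ss}=0$, we also have $|M_{ss}-1|\le\sum_{m\ge2}4^{-m}=1/12$, and hence $|\gamma_s|\le1/11$.

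Now fix a triple $(A,B,C)$ that is not sign-separated, and start with $W=\mathrm{An}(A\cup B\cup C)$. For $k=1,2,\ldots$, as long as $W$ contains a guesser not yet listed, list one as $g_k$, let $R_k$ be the checkers that descend from $g_k$ and are not in $R_1,\ldots,R_{k-1}$, and add $\mathrm{An}(R_k)$ to $W$. At the end, $W=\mathrm{An}(K)$, where $K=A\cup B\cup C\cup R$ and $R=\bigcup_kR_k$.

This $W$ is closed. Any positive cycle in $W$ descends from a guesser $g$, which lies in $W$ and so has been listed. A negative cycle descending from that positive cycle lies either in the component of $g$, or in a checking component whose checker is in $R$. In both cases it lies in $W$. So $W$ contains the closure of $A\cup B\cup C$, and its moral graph has a path $w_0,\ldots,w_l$ from $A$ to $B$ that avoids $C$.

I next turn this path into a dependence, in the spirit of the construction of Geiger and Pearl (1990) for acyclic graphs. Call a sequence $e_0,\ldots,e_m$ of nodes in $K$ a *chain* if $e_0\in A$, $e_m\in B$, and for each $t=1,\ldots,m$ some node $j_t\notin C$ feeds both $e_{t-1}$ and $e_t$, relative to $C$. To see that a chain exists, note that for each edge of the path there is a node $i\in W$ such that each end of the edge is either $i$ or a parent of $i$. Follow a directed path from $i$ until it first meets $K$. Both ends of the edge feed the node reached. These nodes, preceded by $w_0$ and followed by $w_l$, form a chain.

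Take a shortest chain. Its interior nodes are not in $A\cup B$, and so are in $C\cup R$. Also, $j_t$ feeds $e_s$ only when $s$ is $t-1$ or $t$, since otherwise the chain could be shortened. In particular, the $j_t$ are distinct. By (a), we can choose nonzero rationals $v_{j_1},\ldots,v_{j_m}$ such that

$$M^C_{e_tj_t}\,v_{j_t}+M^C_{e_tj_{t+1}}\,v_{j_{t+1}}=0\qquad(0<t<m).\tag{2}$$

Put $v_c=-\sum_tM^C_{cj_t}v_{j_t}$ for $c\in C$, and let the other entries of $v$ be zero. By (2), $v_c=0$ if $c\in C$ is an interior node of the chain. The columns of $M^C$ indexed by $C$ are those of the identity matrix. The vector $y^*=M^Cv$ therefore vanishes on $C$ and on the interior of the chain, and is nonzero at $e_0$ and $e_m$.

Let $V_i$ be uniform on the set $\{0,v_i\}$ for each node $i$, and let $E_r$ be uniform on $\{0,y^*_r\}$ for each $r\in R$, all independently. Put $Y=MV$, and let $H$ be the event that $Y_C=0$ and $Y_r=E_r$ for all $r\in R$.

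For vectors that vanish on $C$, multiplying by $\beta$ is the same as multiplying by $\beta^C$. Thus $y^*=Mv$, and $Y=M^CV$ on $H$. On $H$ we also have $Y_{e_t}=0$ for $0<t<m$, so (2) holds with $V$ in place of $v$. The $V_{j_t}$ are then either all zero or all nonzero, and hence $Y$ is either $0$ or $y^*$. Both cases occur within $H$ with positive probability, the first when $V=0$ and $E=0$, the second when $V=v$ and $E=y^*_R$. So $Y_{e_0}$ and $Y_{e_m}$ are dependent given $H$.

In the models of Ferradini et al. (2025), a cycle can impose a condition such as $Y_r=E_r$ by having no solution when it fails. Uniqueness forbids this, so a failure must instead be reported. Give each $r\in R_k$ a *flag* $F_r\in\{0,1\}$, *owned* by the guesser $g_k$, and call a flag *visible* at the descendants of its owner. Impose the following rule for each $r\in R_k$:

> $(*)$ $\ F_r=0$ if and only if $Y_r=E_r$ and all flags visible at $r$ with owners among $g_{k+1},g_{k+2},\ldots$ are zero.

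Working downward in $k$, we see that these rules determine the flags uniquely, and that all flags are zero exactly when $Y_r=E_r$ for all $r\in R$. If some flag is nonzero, take one whose owner $g_k$ has the least index. By construction, $g_k$ is an ancestor of $A\cup B\cup C$ or of a checker in some earlier $R_{k'}$. In the second case, $(*)$ would make that checker's flag nonzero, contrary to the choice of $k$. So some nonzero flag is visible in $A\cup B\cup C$.

Let the *record* $T_i$ consist of $Y_i$ and the flags visible at $i$. We have just shown that $H$ is the intersection of three events: that $T_C$ is entirely zero, that the flags in $T_A$ are zero, and that the flags in $T_B$ are zero. If $T_A$ and $T_B$ were independent given the first event, they would remain independent given all three, since each of the others concerns only one of them. They are not independent given $H$. Hence $T_A$ and $T_B$ are conditionally dependent given $T_C$.

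Carry out this construction independently for every triple $q$ that is not sign-separated, marking its quantities with a superscript $q$. Let $U_i$ consist of all the $V_i^q$, together with the $E_i^q$ for which $i\in R^q$. The $U_i$ are independent. Choose real numbers $\lambda_q$ and $\theta_{qr}$, for $r\in R^q$, that together are linearly independent over the rationals. For any setting $F$ of all the flags, whether or not it obeys the rules, define

$$\xi_i=\sum_q\lambda_qV_i^q,\qquad \delta_i(F)=\sum_{F^q_r\text{ owned by }i}\theta_{qr}F_r^q,\qquad x(U,F)=M\big(\xi+\delta(F)\big).$$

The number $x_i(U,F)$ is a rational combination of the $\lambda_q$ and $\theta_{qr}$. The coefficient of $\lambda_q$ is $Y_i^q$. That of $\theta_{qr}$ is $M_{ig}F_r^q$, where $g$ owns this flag, and by (a), $M_{ig}\neq0$ exactly when the flag is visible at $i$. So $x_i(U,F)$ and the list of records $(T_i^q)_q$ determine each other. In particular, whether the rules $(*)$ for a checker $r$ hold can be decided from $x_r(U,F)$ and $U_r$.

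Suppose that $X=x(U,F)$, with $F$ the one setting that obeys all the rules, and let $q=(A,B,C)$. If $X_A$ and $X_B$ were independent given $X_C$, then so would be $T_A^q$ and $T_B^q$. Records for different triples are independent, so conditioning these on $X_C$ is the same as conditioning them on $T_C^q$, and we have a contradiction. To finish the proof of (II), we therefore need only find monotone equations, on finite sets of values, whose unique solution is this $X$.

The equations will have the form

$$X_i=h_i\Big(\sum_j\beta_{ij}X_j+\xi_i\Big),\tag{3}$$

where $h_i$ is a nondecreasing function from the reals to a finite set $S_i$, the possible values of $X_i$. At a checker, $h_i$ will also depend on $U_i$. Such equations are monotone with the required signs. Whenever a nearest point is taken below, ties are resolved upward.

Each special node $s$ has a finite set of *centres*, and a radius $\varepsilon_s>0$ less than half the distance between any two of them. The set $S_s$ is a union of *clusters*, one lying within $\varepsilon_s$ of each centre. To compute $h_s(y)$, we find the centre $z$ nearest to $y$, and return a point of its cluster.

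For a guesser, the centres are the possible values of $(M\xi)_s$, and the cluster of $z$ consists of the numbers $z+M_{ss}\delta_s(F)$, for all $F$. These centres do not involve the $\theta_{qr}$, so we can multiply all the $\theta_{qr}$ by a small positive rational to make the clusters of every guesser fit within their radii. The value $h_s(y)$ is the point of the cluster nearest to $z+(y-z)/\gamma_s$. This is nondecreasing in $y$, because $\gamma_s>0$.

With the $\theta_{qr}$ now fixed, the centres for a checker are the values of $x_s(U,F)$, for all $U$ and $F$. The cluster of $z$ is $\{z-\varepsilon_s,z,z+\varepsilon_s\}$. If $U_s$ and the records encoded by $z$ obey all the rules $(*)$ for $s$, then $h_s(y)=z$. Otherwise, $h_s(y)$ is $z+\varepsilon_s$ when $y\ge z$, and $z-\varepsilon_s$ when $y<z$. This too is nondecreasing in $y$.

For the ordinary nodes, consider the linear equations $x_i=\sum_j\beta_{ij}x_j+\xi_i$. Given $U$ and a value in $S_s$ for each special node $s$, they have a unique real solution $x'$. Let $S_i$ be the finite set of all values $x_i'$ that arise in this way, and let $h_i$ round to the nearest point of $S_i$.

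It remains to solve (3). Fix $U$ and values for the special nodes. Clearly $x'$ satisfies the equations of the ordinary nodes. Suppose $x$ also does, and let $\Delta=\max_i|x_i-x_i'|$. At $x$, the argument of $h_i$ is within $\Delta/4$ of the point $x_i'\in S_i$, so rounding moves it by at most $\Delta/4$. Hence $\Delta\le\Delta/2$, and $x=x'$. The states satisfying the equations of the ordinary nodes are thus exactly the vectors $x=M(\xi+d)$ for which $d$ vanishes at ordinary nodes and $x_s\in S_s$ at special nodes.

For such a state and a special node $s$, put $z=x_s-M_{ss}d_s$. By (a), $z$ involves $d$ only through the special ancestors of $s$ other than $s$ itself. The argument of $h_s$ is $x_s-d_s$, so the equation for $s$ reads

$$x_s=h_s\big(z+\gamma_s(x_s-z)\big).\tag{4}$$

Suppose that $z$ is a centre. If $x_s$ lies in the cluster of another centre $z'$, then $|x_s-z|<\frac32|z'-z|$. As $|\gamma_s|\le1/11$, the argument in (4) is nearer to $z$ than to $z'$, and (4) fails. If $x_s$ lies in the cluster of $z$, then $z$ is the centre nearest to the argument, and there are three cases:

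- At a guesser, the right side of (4) is $x_s$, so (4) holds throughout the cluster.
- At a checker whose rules are obeyed, the right side is $z$, so (4) holds exactly when $d_s=0$.
- At a checker whose rules are not obeyed, the right side is $z+\varepsilon_s$ when $x_s\le z$, and $z-\varepsilon_s$ when $x_s>z$, because $\gamma_s<0$. So (4) fails.

At a guesser, $z=(M\xi)_s$, which is a centre. Since each flag has one owner, the equations of the guessers hold exactly when $d$ equals $\delta(F)$ at all guessers, for some setting $F$. Now take the checkers in an order that puts ancestors first, as we can because they lie in different components. If $d$ vanishes at the checkers before $s$, then $z=x_s(U,F)$, which is a centre. The equation for $s$ then holds exactly when $d_s=0$ and $F$ obeys the rules for $s$. The solutions of (3) are therefore exactly the vectors $x(U,F)$ for which $F$ obeys all the rules. There is exactly one such $F$ for each $U$, and (II) is proved.

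One consequence of (I) is that $d$-separation is sound whenever no negative cycle descends from a positive cycle in a different component, since all ancestral sets are then closed. This covers graphs with no negative cycle and graphs with no positive cycle. No convergent dynamics need exist. For example, the equations $X_1=2-X_2$ and $X_2=X_1$ on $\{0,1,2\}$ have no positive cycle and a unique solution, which no sequence of updates reaches from $(0,0)$.

It also follows that Figure 1 has as few variables as any counterexample can have, even with every arrow labelled $?$. A counterexample needs one cycle inside $\mathrm{An}(A\cup B\cup C)$ and another outside it. With only four nodes, $A$ and $B$ would be the two nodes of the first cycle, which are not $d$-separated.

Together, (I) and (II) show that Pearl and Dechter's claim is true for a given signed graph exactly when each of its $d$-separations is a sign-separation. It is enough to check this for the fewer than $n^3$ triples

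$$A=\{a\},\qquad B=\{b\},\qquad C=\mathrm{An}(\{a,b,p\})\setminus\{a,b\},\tag{5}$$

where $a\neq b$ and $p$ is any node. To see why, suppose these triples all pass the check. Let $p$ lie on a positive cycle, and let $w$ be an ancestor of a negative cycle that descends from $p$. Then $w$ must be an ancestor or a descendant of $p$. If it were neither, we could take directed paths to the negative cycle from $p$ and from $w$, and let $a$ and $b$ be their last nodes in the components of $p$ and $w$. These two nodes are not adjacent in the moral graph of $\mathrm{An}(\{a,b\})$. The remainders of both paths lie outside that set but within its closure, so the triple (5) would fail the check.

Now consider any triple, and let $W=\mathrm{An}(A\cup B\cup C)$. For each $p$ on a positive cycle in $W$, let $K_p$ consist of the nodes outside $W$ that are ancestors of negative cycles descending from $p$. By the last paragraph, these nodes all descend from $p$. It follows that the closure of $W$ is $W\cup\bigcup_pK_p$, and that an arrow between two of the added nodes has either both ends or neither end in any given $K_p$.

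Suppose that $C$ $d$-separates $A$ from $B$, but that some path between them avoids $C$ in the moral graph of the closure. Among the nodes of this path that lie in $W$, some two successive ones, $a$ and $b$, are not adjacent in the moral graph of $W$. The stretch between them arises from arrows into a connected set of added nodes, which must lie in a single $K_p$. Since $\mathrm{An}(\{a,b,p\})$ lies within $W$ and its closure contains $K_p$, the triple (5) fails the check, a contradiction.

Sign-separation can be decided in polynomial time, and hence so can the validity of $d$-separation for a signed graph. Closures are easily computed once we know which components contain cycles of each sign. A component has no negative cycle exactly when it has no $?$ and admits the signs $s_i$ used earlier, which a graph search decides. To look for a positive cycle, replace each $+$ arrow by a path of length two, keep each $-$ arrow, and use both versions for each $?$. Positive cycles become cycles of even length, and the existence of an even cycle in a directed graph can be decided in polynomial time (Robertson, Seymour, and Thomas, 1999; McCuaig, 2004).

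Any sound and complete test must solve this even cycle problem. Given a directed graph, label all its arrows $-$, and add a node $a$ that is a child of every old node. Add also a parentless node $b$, and a negative two-node cycle that receives arrows from $a$ and $b$. By (I) and (II), $X_a$ and $X_b$ are necessarily independent exactly when the original graph has no even cycle.

The network in (II) uses many values for each variable, and I do not claim that sign-separation is complete when the variables must be binary. Nor can its distribution in general be made strictly positive. If it is positive, then so are all the $p_i$, by (1). With monotone equations and no $?$ labels, some value of $U_i$ then gives $X_i$ its least value even for the most favourable values of the parents, and so makes $f_i$ constant. Using these values of the disturbances outside an ancestral set shows that the set is determinate, so $d$-separation is sound.

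Spirtes (1995) showed that $d$-separation is valid for linear Gaussian networks whatever the signs of their cycles. Equations (3) differ from linear ones only by nondecreasing step functions. Neal observed that discretizing a continuous network can give it too many solutions or none, and the construction above plays these two defects against each other. Positive cycles supply the extra solutions, and negative cycles further downstream remove them. Result (I) shows that for variables with finitely many values, $d$-separation can fail only where the graph allows this to happen.
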